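# The Logarithm of the Condition Number Is Necessary: Rounds versus Samples in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt and Wootters reduced the dependence of fast Matrix Completion on the condition number $\kappa$ from quadratic to logarithmic. We prove that both rates are optimal in a matrix-valued statistical query model, and we determine the tradeoff between them. An algorithm in this model may request any bounded matrix-valued statistic of the entries, and receives it to the accuracy of the matrix Bernstein inequality.

With $T$ rounds of requests, $n\kappa^{2/T}$ samples per round are necessary and sufficient to find the column space of an incoherent $n\times n$ matrix of any fixed rank $k\ge4$, up to factors polynomial in $T$ and $\log n$. A number of rounds logarithmic in $\kappa$ is already necessary at rank three. At rank two, six rounds suffice for every $\kappa$. The lower bounds are unconditional and hold without noise.

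## 1 Introduction

Matrix Completion asks us to reconstruct a low-rank matrix from a random sample of its entries. The simplest method takes one singular value decomposition (SVD) of the sample. It needs about $n\kappa^2$ entries to see the last singular vector, where $\kappa=\sigma_1/\sigma_k$. The SoftDeflate algorithm of Hardt and Wootters [HW14] replaces $\kappa^2$ by $\log\kappa$. It refines an estimate over about $\log\kappa$ rounds, each using a fresh batch of entries.

Later work removed $\kappa$ from the number of entries by reusing the sample [JN15, Har26]. The logarithm has stayed in the number of iterations. Even the Gauss–Newton method of [CLY26], which eventually converges quadratically, starts with about $\log\kappa$ rounds of initialization. We know of no lower bound that explains this.

> **Main Problem:** Must an algorithm pass through the scales between $\sigma_1$ and $\sigma_k$ one after another? How many samples does it cost to use fewer rounds?

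Some restriction on the algorithm is needed, since one sample of size $O(n\log n)$ determines a matrix of constant rank and coherence. We take the restriction from the way iterative methods are analyzed. A step of such a method sums a function of the entries over the sample. The analysis then uses a concentration inequality to compare this sum with its expectation. Truncated residuals, gradients, and the normal equations of least squares are all sums of this kind.

We allow every such sum. The summands may be arbitrary nonlinear, matrix-valued functions of an entry and its position. A round may contain many queries, and computation between rounds is free. The algorithm must succeed whenever the answers are as accurate as the matrix Bernstein inequality promises at sampling rate $p$.

### 1.1 Our Results

For this overview, fix the rank $k$, let the coherence bound be a large enough constant, and allow polynomially many queries of polynomial dimension. The task is to find the column space to within a constant angle.

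**The tradeoff.** For $k\ge4$, the sample size per round needed by a $T$-round algorithm is

$$pn^2=n\,\kappa^{2/T}$$

up to factors polynomial in $T$ and $\log n$, as long as this is below $n^2/\operatorname{polylog}n$. The case $T=1$ shows that no entrywise preprocessing or larger spectral embedding improves on the $\kappa^2$ of the SVD.

**The logarithm.** For $k\ge3$ and $\log n\le pn\le n^{0.99}$, the optimal number of rounds is

$$\Theta\left(1+\frac{\log\kappa}{\log(pn)}\right).$$

With $n\operatorname{polylog}n$ samples per round, the logarithm of [HW14] can therefore be improved by at most a factor $O(\log\log n)$.

**The exception.** For $k=2$, six rounds at rate $p=O(1/n)$ suffice, whatever the condition number. So rank three is exactly where the lower bound begins.

## 2 Preliminaries

### 2.1 Technical Overview

**Why counting digits does not work.** A query may ask about the millionth digit of the entries in the first round, and this can be useful. If $M_{ij}=a_ib_j$, then $\exp(\mathrm i\nu\log|M_{ij}|)$ is a bounded rank-one matrix for every frequency $\nu$. All digits of $a$ and $b$ can thus be learned in parallel. Our rank-two algorithm works this way. A lower bound must explain why such queries fail at higher rank.

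**Ridge functions.** Let $M_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^3$, plus a weak rank-one term. A function of $M_{ij}$ depends on $u_i$ only along the direction $v_j$. Rapidly oscillating functions along different directions are nearly orthogonal, so their contributions to a row cancel. In three dimensions, this cancellation exactly offsets the extra sensitivity of a high frequency. In two dimensions it offsets half of the exponent. In one dimension there is no cancellation.

**Decoys.** We build the vectors as sums of Gaussians at scales $s_0\gg s_1\gg\cdots$, with ratio about $(pn)^{-1/2}$. In round $t$ the oracle answers from a decoy matrix, in which everything below scale $s_t$ has been resampled. We show that these answers are valid for the true matrix. The weak singular vector stays hidden as long as $s_t\gtrsim1/\kappa$.

**Controlling the variance.** The tolerance of a query depends on its variance on the actual matrix. That variance can be far below its expectation, for instance when the query tests a rare event in one row. We handle this by resampling the rows and the columns in separate steps. While one side is resampled, the larger uncertainty on the other side smooths the query.

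### 2.2 Further Discussion of Related Work

The sampling lower bounds of Candès and Tao [CT10] and Hariri [Har26] do not grow with $\kappa$. Cai, Lu and You [CLY26, Theorem 3.4] prove that the truncated SVD needs order $\mu kn\kappa^2$ entries, with error measured in a row-sensitive norm. Up to logarithmic factors, Corollary 2 gives that bound for all one-round algorithms and extends it to every $T$.

Statistical queries are due to Kearns [Kea98], and the variance-sensitive oracle VSTAT to Feldman et al. [FGRVX13]. Scalar queries cannot simulate spectral methods at the correct sample size [LNRW19, DH21]. A vector-valued oracle was introduced for a similar reason in [FPV15]. Our lower bound covers both scalar and spectral queries.

Dagan and Feldman [DF20] prove lower bounds for non-interactive statistical queries. Kacham and Woodruff [KW23] bound the rounds of linear measurements needed for noisy matrix recovery. Lower bounds that grow with the precision are also known for regression with bounded memory [SSV19, OAI26]. None of these concerns the conditioning of a sampled matrix.

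We borrow several ideas. Revealing one layer of an instance per round is standard in parallel optimization; see [BS18]. Hermite expansions of ridge functions are central to [DKS17]. Our general upper bounds use truncated residuals as in [HW14] and discard heavy rows as in [KLLST23]. The rank-two algorithm combines angular synchronization [Sin11] with the digit recovery of phase estimation [Kit95].

### 2.3 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants. For $X,U\in\mathbb R^{n\times k}$ with orthonormal columns, $\sin\theta(X,U)=\|(\mathrm{Id}-XX^\top)U\|$.

Let $\mathcal M(k,\mu,\kappa)$ be the set of $n\times n$ matrices of rank $k$ whose SVD $U\Sigma V^\top$ satisfies the following:

- Every row of $U$ and of $V$ has squared norm at most $\mu k/n$.
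- $\sigma_1/\sigma_k\le\kappa$ and $n/4\le\sigma_1\le4n$.

The last condition fixes the scale and gives $\|M\|_\infty\le4\mu k$. An algorithm *finds the column space* if it outputs $X$ with $\sin\theta(X,U)\le1/2$. By Fact A.2, any estimate of $M$ with spectral error at most $\sigma_k/4$ yields such an $X$.

## 3 Model and Results

### 3.1 The oracle

A *query of dimension $N$* is a family $\phi=(\phi_{ij})_{i,j\in[n]}$ of Borel maps from $\mathbb R$ to symmetric $N\times N$ matrices of norm at most $1$. Put

$$F_\phi(M)=\sum_{i,j}\phi_{ij}(M_{ij}),\qquad \operatorname{var}_\phi(M)=\Big\|\sum_{i,j}\phi_{ij}(M_{ij})^2\Big\|.$$

An *oracle at rate $p$* may return any $\widetilde F$ with

$$\|\widetilde F-F_\phi(M)\|\le\sqrt{\operatorname{var}_\phi(M)/p}+1/p.\tag{1}$$

A $T$-round algorithm has rates $p_1,\dots,p_T$ fixed in advance. Its queries in round $t$ depend only on its coins and the answers from earlier rounds. If it makes at most $Q\ge T$ queries in all, each of dimension at most $N$, we set

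$$\lambda=\log(nQN).$$

A fresh sample $\Omega$ at rate $p'=C\lambda p\le 1$ implements a whole round. Indeed, by matrix Bernstein, the sums $\frac1{p'}\sum_\Omega\phi_{ij}(M_{ij})$ all satisfy (1) with high probability. The case $N=1$ simulates $\mathrm{VSTAT}(cpn^2)$ for a uniformly random entry.

### 3.2 Statement of the main theorem

**Theorem 1.** *There is a constant $n_0$ such that the following holds for $n\ge n_0$ and $k\in\{3,4\}$. Consider a randomized $T$-round algorithm with $p_t\le\lambda^{-15}$ for all $t$ and*

$$\prod_{t=1}^T\lambda^{22}(1+p_tn)\le\kappa^{k-2}.\tag{2}$$

*Then there are a matrix $M\in\mathcal M(k,4,\kappa)$ and a valid oracle for which the output satisfies $\sin\theta(X,U)\ge0.9$ with probability at least $1-30/n$.*

**Corollary 2.** *Let $k\ge4$, $\mu\ge10$ and $m=\lceil12n/(\mu k)\rceil\ge n_0$. If $p\le\lambda^{-15}$ and $\lambda^{22}(1+pm)\le\kappa^{2/T}$, then every $T$-round algorithm at rate $p$ finds the column space with probability at most $30/m$, for some $M\in\mathcal M(k,\mu,\kappa)$ and some valid oracle.*

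The next two theorems show that the exponent $2/T$ and the restriction $k\ge3$ are sharp. Their algorithms use queries of dimension at most $2n$ and work with every valid oracle.

**Theorem 3.** *Let $M\in\mathcal M(k,\mu,\kappa)$.*

*(a) If $pn\ge C\mu^3k^7T^3\kappa^{2/T}$, then $T$ rounds of $2n+1$ queries find the column space.*

*(b) If $pn\ge1$, then $2t$ rounds of $O(nk)$ queries find $\widehat M$ with $\|M-\widehat M\|_\infty\le4\mu k\,(26\mu k/\sqrt{pn})^t$.*

**Theorem 4.** *Let $M\in\mathcal M(2,\mu,\kappa)$ and $pn\ge C\mu^8$. Then six rounds of $O(n\log(2\mu\kappa))$ queries find the column space.*

**Remark 1 (Scope).** Theorem 1 bounds rounds at a given accuracy. It bounds samples when each round uses a fresh batch. It does not cover algorithms that rely on more about the sample than (1), such as exact solvers for the sampled equations. We have not optimized the powers of $\lambda$, and we do not prove that the exponent $1/T$ for $k=3$ is tight.

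**Remark 2 (Large queries).** Let $p=n^{-a}$ for a fixed $0<a<1$. The bound $T=\Omega(\log\kappa/\log n)$ holds even when $Q$ and $N$ are as large as $\exp(n^{a/16})$.

## 4 Proof of Main Theorem

Let $r=k-1\in\{2,3\}$. Call a probability *negligible* if it is at most $Ce^{-c\lambda^2}$. A union of $e^{O(\lambda)}$ negligible events is negligible, so union bounds over entries, rounds and queries cost nothing. Note that $\lambda\ge\log n_0$ is large.

Call $v_1,\dots,v_n\in\mathbb R^r$ *spread* if $|v_j|\ge1/2$ for all $j$ and the directions $q_j=v_j/|v_j|$ satisfy

$$\sum_{j'=1}^n|\langle q_j,q_{j'}\rangle|^\ell\le2n(\ell+1)^{-(r-1)/2}+3\lambda^2\qquad\text{for all }j\text{ and all integers }\ell\ge0.\tag{3}$$

Independent uniform directions violate (3) with negligible probability. To see this, let $m_\ell=\mathbb E|\langle q_1,q_2\rangle|^\ell$. For $r=3$ the inner product is uniform on $[-1,1]$, so $m_\ell=1/(\ell+1)$. For $r=2$ we have $m_0=1$, $m_1=2/\pi$ and $m_{\ell+2}=\frac{\ell+1}{\ell+2}m_\ell$, so $m_\ell\le(\ell+1)^{-1/2}$. Now condition on $q_j$ and apply (B2) of Fact A.1 for $\ell\le n^2$. For larger $\ell$, use that the sum decreases in $\ell$.

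The main lemma says that a query barely notices a small resampling of the rows.

**Lemma 5.** *Let $0<s\le\lambda^{-2}$ and $0<\delta\le\lambda^{-4}$. Fix $a_i,b_j,e_i\in\mathbb R^r$ and $w_{ij}^\pm\in\mathbb R$ with*

$$\tfrac12\le|a_i|,|b_j|\le2,\qquad|e_i|\le\delta s,\qquad|w_{ij}^\pm|\le\delta s.$$

*Independently draw $v_j\sim\mathcal N(b_j,s^2\mathrm{Id})$, $g_i\sim\mathcal N(0,\mathrm{Id})$ and uniform signs $\epsilon_i$. Define*

$$y_{ij}^\pm=\langle a_i+s\lambda^{-3}g_i\pm e_i,\ v_j\rangle+w_{ij}^\pm,\qquad Y_{ij}=y_{ij}^{\epsilon_i},\qquad Y'_{ij}=y_{ij}^{-\epsilon_i}.$$

*Fix a query $\phi$ of dimension at most $N$. Except with negligible probability, either $(v_j)$ is not spread or*

$$\|F_\phi(Y)-F_\phi(Y')\|\le\lambda^7\sqrt{(1+n\delta^{r-1})(1+\operatorname{var}_\phi(Y))}.$$

We prove Lemma 5 in Section 5.

### 4.1 The hard distribution

Define

$$\delta_t^{\,r-1}=\frac{\lambda^{-15}}{1+p_tn},\qquad s_0=\lambda^{-2},\qquad s_t=\frac{\delta_ts_{t-1}}\lambda,\qquad\zeta=\frac{16}\kappa.$$

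Then $\delta_t\le\lambda^{-4}$. Also $s_T^{-(r-1)}\le\lambda^4\prod_t\lambda^{17}(1+p_tn)$, so (2) gives $\zeta\le s_T$.

All random choices below are independent. Let $\bar u_i^{0}$ be uniform on the unit sphere of $\mathbb R^r$. For $1\le t\le T$, let

$$\bar u_i^{t}=\bar u_i^{t-1}+\mathcal N\big(0,(s_{t-1}^2-s_t^2)\mathrm{Id}\big),\qquad u_i^{t}=\bar u_i^{t}+\mathcal N(0,s_t^2\mathrm{Id}).$$

Finally let $u_i=\bar u_i^T+\mathcal N(0,s_T^2\mathrm{Id})$. Define $\bar v_j^t,v_j^t,v_j$ in the same way, and draw $x,z,x^1,\dots,x^T$ uniformly from $\{\pm1\}^n$. The true matrix and the decoys are

$$M_{ij}=\langle u_i,v_j\rangle+\zeta x_iz_j,\qquad M^t_{ij}=\langle u_i^t,v_j^t\rangle+\zeta x_i^tz_j.$$

The vectors $(u_i,x_i)$ are i.i.d. with covariance $\operatorname{diag}\big((1/r+s_0^2)\mathrm{Id},1\big)$. With probability $1-o(1)$, the matrix with these rows has singular values in $[\sqrt n/2,2\sqrt n]$ and squared row norms at most $3$. The same holds for $(v_j,z_j)$. In that event,

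$$\tfrac n4\le\sigma_1\le4n,\qquad\sigma_k\ge\tfrac{4n}\kappa,\qquad\text{all rows of }U,V\text{ have squared norm at most }\tfrac{12}n.\tag{4}$$

Thus $M\in\mathcal M(k,4,\kappa)$, and $x$ lies in its column space.

### 4.2 Putting it together

Consider the *decoy run*, in which every query $\phi$ of round $t$ is answered by $F_\phi(M^t)$. We claim that all these answers satisfy (1) for $M$, except with negligible probability.

Let $\mathcal F_t$ be generated by the algorithm's coins, $z$, and all vectors with superscript at most $t$. The queries of round $t$ are $\mathcal F_{t-1}$-measurable. Condition on $\mathcal F_{t-1}$, fix one such query $\phi$, and write $s=s_{t-1}$, $\delta=\delta_t$, $p=p_t$. Our parameters give

$$K:=\lambda^7\sqrt{1+n\delta^{r-1}}\le\frac1{2\sqrt p}.$$

We pass from $M$ to $M^t$ through the matrix $M^\circ_{ij}=\langle u_i^t,v_j\rangle+\zeta x_i^tz_j$.

**Resampling the rows.** Conditionally, the $v_j$ are independent with law $\mathcal N(\bar v_j^{t-1},s^2\mathrm{Id})$. The midpoint and half-difference of $u_i$ and $u_i^t$ are independent Gaussians, with variances $s^2-s_t^2/2$ and $s_t^2/2$ per coordinate. We may therefore generate them as $a_i+s\lambda^{-3}g_i$ and $\epsilon_ie_i$, where

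$$a_i\sim\mathcal N\big(\bar u_i^{t-1},(s^2-s_t^2/2-s^2\lambda^{-6})\mathrm{Id}\big),\qquad e_i\sim\mathcal N(0,s_t^2\mathrm{Id}/2).$$

Likewise generate $(x_i,x_i^t)$ as $(\chi_i^{\epsilon_i},\chi_i^{-\epsilon_i})$, for independent uniform signs $\chi_i^\pm$.

Condition on $a_i,e_i,\chi_i^\pm$, and put $b_j=\bar v_j^{t-1}$ and $w_{ij}^\pm=\zeta\chi_i^\pm z_j$. Then $(M,M^\circ)$ is the pair $(Y,Y')$ of Lemma 5. Since $\delta s=\lambda s_t\ge\zeta$, the hypotheses of the lemma fail with negligible overall probability. So does spreadness, because the $v_j$ have independent uniform directions before conditioning.

Write $W=\operatorname{var}_\phi(M)$. Apply the lemma to $\phi$ and to $\phi^2$, noting that $\phi_{ij}^4\preceq\phi_{ij}^2$. This gives

$$\|F_\phi(M)-F_\phi(M^\circ)\|\le K\sqrt{1+W},\qquad\operatorname{var}_\phi(M^\circ)\le W+K\sqrt{1+W}.$$

**Resampling the columns.** Given $\mathcal F_{t-1}$, the vectors $u_i^t$ are independent with law $\mathcal N(\bar u_i^{t-1},s^2\mathrm{Id})$. They are also independent of the pairs $(v_j,v_j^t)$. The transposed argument, with $w_{ji}^+=w_{ji}^-=\zeta x_i^tz_j$, gives

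$$\|F_\phi(M^\circ)-F_\phi(M^t)\|\le K\sqrt{1+\operatorname{var}_\phi(M^\circ)}\le K\sqrt{1+W}+K^2.$$

The total error is at most $2K\sqrt{1+W}+K^2\le\sqrt{W/p}+1/p$. A union bound over the queries proves the claim.

**Conclusion.** Let the oracle return the decoy answer when it is valid, and the exact answer otherwise. This oracle is always valid. Its run equals the decoy run except with negligible probability.

The output $X$ of the decoy run is independent of $x$, so $\mathbb E|X^\top x|^2=k\le4$. But $\sin\theta(X,U)<0.9$ forces $|X^\top x|^2\ge0.19n$. By Markov's inequality this has probability at most $22/n$. Averaging over outcomes in the event leading to (4), we obtain fixed matrices $M,M^1,\dots,M^T$ as required by Theorem 1. ∎

**Proof of Corollary 2.** Let $M'$ be an $m\times m$ matrix of rank four satisfying (4) with $m$ in place of $n$. Let $Z$ consist of $k-4$ vectors of the discrete cosine basis of $\mathbb R^{n-m}$. Since $m\le n/2$, its squared entries are at most $4/n$. Hence

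$$M=\tfrac nmM'\oplus nZZ^\top\in\mathcal M(k,\mu,\kappa).$$

A query to $M$ is a known matrix plus a query to $M'$ of no larger variance. So an oracle for $M'$ provides one for $M$.

Suppose $\sin\theta(X,U)\le1/2$, and let $P$ be the upper-left $m\times m$ block of $XX^\top$. By Weyl's inequality, the fifth eigenvalue of $P$ is at most $1/2$. Also $y^\top Py\ge3/4$ for each unit vector $y$ in the column space of $M'$. Thus the top four eigenvectors of $P$ capture at least half the squared norm of every such $y$. They give $\sin\theta\le1/\sqrt2<0.9$ for $M'$. Now apply Theorem 1 in dimension $m$. ∎

## 5 Proof of Lemma 5

We need the following cancellation estimate, proved in Section 6.

**Lemma 6.** *Let the unit vectors $q_j\in\mathbb R^r$ satisfy (3), let $g\sim\mathcal N(0,\mathrm{Id})$, and let $|h_j|\le h\le1$. Let $f_j$ be bounded Borel functions with values in the symmetric matrices, and put $f_j^\pm=f_j(\langle g,q_j\rangle\pm h_j)$. Then*

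$$\mathbb E\Big(\sum_j(f_j^+-f_j^-)\Big)^2\preceq C(nh^{r-1}+\lambda^2)\sum_j\mathbb E\big[(f_j^+)^2+(f_j^-)^2\big].$$

Write $\phi_{ij}^\pm=\phi_{ij}(y_{ij}^\pm)$, $W=\operatorname{var}_\phi(Y)$ and $\Gamma=1+n\delta^{r-1}$. Then

$$F_\phi(Y)-F_\phi(Y')=\sum_i\epsilon_iD_i,\qquad D_i=\sum_j(\phi_{ij}^+-\phi_{ij}^-).$$

**Step 1: A single row.** Let $\nu_{ij}=\mathcal N(\langle a_i,b_j\rangle,s^2|a_i|^2)$, and define the deterministic quantities

$$B_i=\sum_j\int\phi_{ij}^2\,d\nu_{ij},\qquad\beta=\lambda^2+\max_i\|B_i\|.$$

The event $|g_i|>\lambda$ is negligible, so condition on a value with $|g_i|\le\lambda$. The pairs $(y_{ij}^+,y_{ij}^-)$ are then independent over $j$, and each $y_{ij}^\pm$ is Gaussian. Its mean is within $O(\lambda^{-2})$ standard deviations of the mean of $\nu_{ij}$. The ratio of the standard deviations is $1+O(\lambda^{-4})$.

Within $\lambda$ standard deviations of the mean of $\nu_{ij}$, the two log-densities therefore differ by $O(1/\lambda)$. Both laws have negligible mass outside this window. So, for each sign,

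$$\tfrac12B_i-\mathrm{Id}\preceq\sum_j\mathbb E\big[(\phi_{ij}^\pm)^2\mid g_i\big]\preceq2B_i+\mathrm{Id}.\tag{5}$$

By (B2), except with negligible probability,

$$\tfrac14\|B_i\|-3\lambda^2\le\Big\|\sum_j(\phi_{ij}^\pm)^2\Big\|\le5\beta.\tag{6}$$

Taking the sign $\epsilon_i$ in the lower bound gives

$$\beta\le4W+13\lambda^2.\tag{7}$$

Next let $\pi^\pm$ be the conditional densities of $y_{ij}^\pm$. Their means and standard deviations differ by $O(\delta s)$, and both standard deviations are at least $s/3$. Fact A.3 gives $\|\sqrt{\pi^+}-\sqrt{\pi^-}\|_{L^2}\le C\delta$. For a unit vector $\xi$, Cauchy–Schwarz and $(\xi^\top\phi\,\xi)^2\le\xi^\top\phi^2\xi$ yield

$$\big|\xi^\top\mathbb E[\phi_{ij}^+-\phi_{ij}^-\mid g_i]\,\xi\big|\le C\delta\Big(\xi^\top\mathbb E\big[(\phi_{ij}^+)^2+(\phi_{ij}^-)^2\mid g_i\big]\xi\Big)^{1/2}.$$

Summing over $j$ and using (5), we get $\|\mathbb E[D_i\mid g_i]\|\le C\delta\sqrt{n\beta}$. By (5), the matrix variance of $D_i$ is at most $C\beta$. Hence (B1) gives, except with negligible probability,

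$$\|D_i\|\le L:=C(\delta\sqrt n+\lambda)\sqrt\beta.\tag{8}$$

Let $\mathcal E_i$ be the event that (8) and both upper bounds in (6) hold. It depends only on $g_i$ and $\mathbf v=(v_j)$. By Markov's inequality, outside a negligible set of $\mathbf v$, all the probabilities $\Pr(\mathcal E_i^c\mid\mathbf v)$ are negligible.

Fix such a $\mathbf v$ that is spread. All remaining expectations are conditional on $\mathbf v$, and the rows are now independent.

**Step 2: The expected variance.** Put $\overline W=\|\sum_{ij}\mathbb E\,\phi_{ij}(Y_{ij})^2\|$. The matrices $\mathbf 1_{\mathcal E_i}\sum_j\phi_{ij}(Y_{ij})^2$ are independent and positive semidefinite, with norm at most $5\beta$. Their expected sum has norm at least $\overline W-1$. By (B2), except with negligible probability,

$$W\ge\tfrac12(\overline W-1)-10\lambda^2\beta.$$

Together with (7), this gives

$$\overline W\le C\lambda^4(1+W).\tag{9}$$

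**Step 3: Summing the rows.** With $q_j=v_j/|v_j|$, we can write

$$y_{ij}^\pm=c_{ij}+s\lambda^{-3}|v_j|\big(\langle g_i,q_j\rangle\pm h_{ij}\big),$$

where $c_{ij}$ and $h_{ij}$ are fixed and $|h_{ij}|\le3\lambda^3\delta\le1$. Applying Lemma 6 to each row and summing gives

$$\Big\|\sum_i\mathbb E D_i^2\Big\|\le C\lambda^6\,\Gamma\,\overline W.$$

The matrices $\epsilon_iD_i\mathbf 1_{\mathcal E_i}$ are independent and centered, with norm at most $L$. Except with negligible probability, all the events $\mathcal E_i$ hold. Thus (B1), (7) and (9) give

$$\Big\|\sum_i\epsilon_iD_i\Big\|\le C\lambda^4\sqrt{\Gamma\,\overline W}+\lambda^2L\le C\lambda^6\sqrt{\Gamma(1+W)},$$

again except with negligible probability. Since $\lambda$ is large, this proves the lemma. ∎

## 6 Proof of Lemma 6

It suffices to treat scalar functions. For the matrix case, fix a vector $\xi$, apply the scalar bound to each coordinate of $f_j\xi$, and add.

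Let $G$ be a standard Gaussian with density $\varphi$, and let $H_\ell$ be the orthonormal Hermite polynomials. Put

$$\psi_j(y)=f_j(y+h_j)-f_j(y-h_j),\qquad m_j=\mathbb E\big[(f_j^+)^2+(f_j^-)^2\big].$$

Write $\widehat\psi_j(\ell)=\mathbb E\,\psi_j(G)H_\ell(G)$. Recall that

$$\mathbb E\,H_\ell(\langle g,q\rangle)H_{\ell'}(\langle g,q'\rangle)=\mathbf 1_{\ell=\ell'}\langle q,q'\rangle^\ell.$$

The norm of a symmetric matrix is at most its largest absolute row sum. So (3) gives

$$\begin{aligned}\mathbb E\Big(\sum_j\psi_j(\langle g,q_j\rangle)\Big)^2&=\sum_\ell\sum_{j,j'}\langle q_j,q_{j'}\rangle^\ell\,\widehat\psi_j(\ell)\widehat\psi_{j'}(\ell)\\&\le\sum_j\sum_\ell\Big(\frac{2n}{(\ell+1)^{(r-1)/2}}+3\lambda^2\Big)\widehat\psi_j(\ell)^2.\end{aligned}\tag{10}$$

By Parseval, $\sum_\ell\widehat\psi_j(\ell)^2\le2m_j$. We claim also that

$$\sum_\ell\frac{\widehat\psi_j(\ell)^2}{\ell+1}\le7h^2m_j.\tag{11}$$

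To prove this, let

$$c_\ell(a)=\mathbb E\,f_j(G+a)H_\ell(G)=\int f_j(y)\,(H_\ell\varphi)(y-a)\,dy.$$

Since $(H_\ell\varphi)'=-\sqrt{\ell+1}\,H_{\ell+1}\varphi$, we have $c_\ell'=\sqrt{\ell+1}\,c_{\ell+1}$. Therefore

$$\frac{\widehat\psi_j(\ell)}{\sqrt{\ell+1}}=\int_{-h_j}^{h_j}c_{\ell+1}(a)\,da.$$

For $|a|\le|h_j|\le1$,

$$\varphi(y-a)\le\varphi(y)e^{|yh_j|}\le\sqrt e\,\big(\varphi(y-h_j)+\varphi(y+h_j)\big).$$

Hence $\sum_\ell c_\ell(a)^2=\mathbb E f_j(G+a)^2\le\sqrt e\,m_j$. Cauchy–Schwarz in $a$ now proves (11), since $4\sqrt e<7$.

For $r=3$, substitute the two bounds into (10). For $r=2$, first combine them by Cauchy–Schwarz to get $\sum_\ell\widehat\psi_j(\ell)^2/\sqrt{\ell+1}\le4hm_j$. ∎

## 7 Proofs of the Upper Bounds

Assume $pn\ge1$ and put $\tau=2/\sqrt{pn}$. Given functions $f_{ij}:\mathbb R\to[-1,1]$, we use two kinds of query.

- A *line query* is the scalar query that sums $f_{ij}(M_{ij})$ over one row or one column.
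- A *spectral query* takes $\phi_{ij}$ to be the $2n\times2n$ matrix with $f_{ij}$ in positions $(i,n+j)$ and $(n+j,i)$, and zeros elsewhere. It estimates the matrix $(f_{ij}(M_{ij}))$ in spectral norm.

Both have variance at most $n$, so their error is at most $\tau n$. We clip query functions to $[-1,1]$ when necessary.

### 7.1 Proof of Theorem 3(a)

Put $\gamma=1/(200\mu kT)$ and $\rho=\gamma/(100k)$. We maintain sets $I,J$ of rows and columns, a matrix $\widetilde M$ on $I\times J$, and a known bound $\xi\ge\|\widetilde M-M_{IJ}\|$. Initially $I=J=[n]$, $\widetilde M=0$ and $\xi=4n$.

Each round discards at most $2\gamma n$ rows and at most $2\gamma n$ columns. By incoherence, we always have

$$\|U_{I^c}\|\le0.1,\qquad\sigma_{\min}(U_I),\ \sigma_{\min}(V_J)\ge0.9.$$

**The residual.** Let $\widehat V$ hold the right singular vectors of $\widetilde M$ with singular value above $10\xi$. There are at most $k$ of them. Put $\widehat M=\widetilde M\widehat V\widehat V^\top$. Then

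$$D:=M_{IJ}-\widehat M=M_{IJ}(\mathrm{Id}-\widehat V\widehat V^\top)+(M_{IJ}-\widetilde M)\widehat V\widehat V^\top=U_IB^\top+A\widehat V^\top,$$

where $A,B$ have at most $k$ columns and $\|A\|,\|B\|\le13\xi$.

Discard the at most $\gamma n$ columns $j$ for which row $j$ of $\widehat V$ has norm above $L=\sqrt{k/(\gamma n)}$. Each unit vector in the range of $\widehat V$ is within $0.1$ of a vector $V_Jy$ with $|y|\ge0.9$. So the remaining rows of $\widehat V$ have least singular value at least $0.81-0.1>1/2$.

Both $U_I$ and the restricted $\widehat V$ now have least singular value at least $1/2$ and row norms at most $L$. For either matrix and any nonzero vector $y$, at least $3/(16L^2)\ge18\rho n$ rows therefore have inner product with $y$ of absolute value at least $|y|/(4\sqrt n)$.

**Large entries.** Put $H=13\xi\sqrt{k/(\rho n)}$. Call row $i$ *heavy* if $|A_i|>H$, and column $j$ *heavy* if $|B_j|>H$. There are at most $\rho n$ of each. Call an entry *large* if $|D_{ij}|>2HL$.

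A row that is not heavy has at most $\rho n$ large entries. A row with $|A_i|>12\sqrt nHL$ has at least $17\rho n$, by the inner-product bound above. The same statements hold for columns.

**The round.** Use line queries to count the large entries in every row and column. In the same round, make a spectral query for $D/\eta$, where $\eta=24\sqrt nHL^2$. Discard each row and column whose reported count exceeds $2\rho n$.

Since $\tau\le\rho$, only heavy rows and columns are discarded. The survivors have $|A_i|,|B_j|\le12\sqrt nHL$, so no surviving entry was clipped. Restricting the spectral answer to the survivors gives a new estimate with error at most

$$\xi'=\tau n\eta=3120\,k^2\gamma^{-3/2}\tau\,\xi.$$

The hypothesis on $pn$ makes $\xi'/\xi\le(160\kappa)^{-1/T}$. After $T$ rounds, $\xi\le n/(40\kappa)\le\sigma_k/10$. Let $X$ hold the top $k$ left singular vectors of $\widetilde M$, padded with zeros. Fact A.2 gives

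$$\sin\theta(X,U)\le\frac{2\xi}{0.9\sigma_k}+0.1<\frac12.\qquad∎$$

### 7.2 Proof of Theorem 3(b)

Start with $\widehat M=0$ and $\eta=4\mu k$. Given $\|M-\widehat M\|_\infty\le\eta$, we show how to reach error $13\mu k\tau\eta$ in two rounds.

A spectral query for the residual gives $\widetilde M=M+E$ with $\|E\|\le\xi:=\tau n\eta$. Let $\widehat U\widehat\Sigma\widehat V^\top$ be the part of its SVD with singular values above $\xi$. It has rank at most $k$.

In the second round, estimate $\sum_j(M-\widehat M)_{ij}y_j$ for each row $i$ and each column $y$ of $\widehat V$. Omit the coordinates with $|y_j|>\sqrt p$. There are at most $1/p$ of them, so they contribute at most $\eta/\sqrt p$. The other terms, divided by $\eta\sqrt p$, form a scalar query of variance at most $1/p$. The total error is at most $3\eta/\sqrt p=1.5\xi/\sqrt n$.

Doing the same for columns, we obtain $M\widehat V+G$ and $M^\top\widehat U+G'$. The rows of $G$ and $G'$ have norm at most $1.5\xi\sqrt{k/n}$.

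Put $P=M\widehat V\widehat\Sigma^{-1}=\widehat U-E\widehat V\widehat\Sigma^{-1}$ and $R=M^\top\widehat U\widehat\Sigma^{-1}$. Both have norm at most $2$. Their columns lie in the column space and row space of $M$ respectively, so their rows have norm at most $2\sqrt{\mu k/n}$. The new estimate is

$$(M\widehat V+G)\widehat\Sigma^{-1}(M^\top\widehat U+G')^\top=P\widehat U^\top M+PG'^\top+GR^\top+G\widehat\Sigma^{-1}G'^\top.$$

The last three terms contribute at most $9\mu k\xi/n$ to each entry. The remaining error is

$$M-P\widehat U^\top M=(\mathrm{Id}-\widehat U\widehat U^\top)M+E\widehat VR^\top.$$

The right side has norm at most $4\xi$. The left side has the form $UZV^\top$, so its entries are at most $4\mu k\xi/n$. The total is $13\mu k\tau\eta$. ∎

### 7.3 Proof of Theorem 4

Write $M=ab^\top+E$, where $ab^\top$ is the top singular component and $|a|=|b|$. Then $a_i^2,b_j^2\le8\mu$ and

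$$\|E\|_\infty\le\omega:=2\mu\sigma_2/n,\qquad\omega\ge1/(2\kappa).$$

The first five rounds produce $\widehat M$ with

$$\|M-\widehat M\|_\infty\le C\mu^3\omega.\tag{12}$$

We clip $\widehat M$ to $[-8\mu,8\mu]$, and set it to zero if any step is undefined. Then (12) is automatic when $\omega>c/\mu^2$. So assume $\omega\le c/\mu^2$ in analyzing these rounds. Complex functions are queried through their real and imaginary parts.

**Recovering a number from phases.** Let $|y|\le R:=60\mu$. Use the frequencies $\nu=2^\ell/R$, for $\ell=0,1,\dots$, up to the first that exceeds $\kappa$. Suppose we have a guess for each $\nu y$ modulo $2\pi$, accurate to within $1/2$ whenever $\nu\le\nu^*$. We need not know $\nu^*$.

Start from zero, and at each frequency move to the nearest point consistent with the guess. By induction, the error is at most $1/(2\nu)$ while $\nu\le\nu^*$. Each later step moves by at most $\pi/\nu$. So the final error is $O(1/\nu^*+1/\kappa)$.

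**Round 1.** Line queries for $\frac1n\sum_jM_{ij}^2$ estimate $a_i^2\sigma_1/n$ to within $1/100$. Let $I$ be the set of rows with estimate at least $1/50$. Then $|a_i|\ge1/20$ on $I$. The numbers $a_i^2\sigma_1/n$ are at most $32\mu$ and sum to at least $n/16$, so $|I|\ge cn/\mu$. Define $J$ likewise, and fix $j_0\in J$. On $I\times J$,

$$\operatorname{sign}M_{ij}=\operatorname{sign}(a_ib_j),\qquad\log|M_{ij}|=\log|a_i|+\log|b_j|+O(\omega).$$

**Rounds 2 and 3.** In parallel, consider the matrices $Z_{ij}=\operatorname{sign}M_{ij}$ and $Z_{ij}=\exp(\mathrm i\nu\log|M_{ij}|)$ on $I\times J$. For the sign matrix, and for each $\nu\le c/\omega$, we have $|Z_{ij}-\alpha_i\beta_j|\le1/100$, where $\alpha_i$ and $\beta_j$ are the corresponding signs or phases of $a_i$ and $b_j$.

Spectral queries give $\alpha\beta^\top$ to within $\sqrt{|I||J|}/50$. By Fact A.2, some multiple of the top left singular vector of the answer is within $\sqrt{|I|}/25$ of $\alpha$. Normalizing its coordinates to modulus one at most doubles this distance. We thus obtain $\widehat\alpha$ with $|\widehat\alpha^*\alpha|\ge0.9|I|$.

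Next, line queries estimate $\frac1{|I|}\sum_{i\in I}\overline{\widehat\alpha_i}Z_{ij}$ for every $j\in J$. Each answer is within $1/50$ of $(\widehat\alpha^*\alpha/|I|)\beta_j$. This determines the argument of $\beta_j/\beta_{j_0}$ to within $1/2$. Phase recovery, together with the signs, gives

$$\widehat b_j=(b_j/b_{j_0})(1+O(\omega))\qquad(j\in J).$$

**Round 4.** For all $i\in[n]$ and $j\in J$ we have $M_{ij}/\widehat b_j=a_ib_{j_0}+O(\mu\omega)$. Query the average of $\exp(\mathrm i\nu M_{ij}/\widehat b_j)$ over $J$, for every $i$ and $\nu$. Phase recovery gives $\widehat a_i=a_ib_{j_0}+O(\mu\omega)$ for every row.

**Round 5.** For $i\in I$ and all $j\in[n]$ we have $M_{ij}/\widehat a_i=b_j/b_{j_0}+O(\mu^{3/2}\omega)$. The same procedure estimates every $b_j/b_{j_0}$ to this accuracy. Multiplying these estimates by $\widehat a_i$ gives (12).

**Round 6.** For each $\eta=16\mu2^{-\ell}\ge1/\kappa$ with $\ell\ge0$, make a spectral query for $(M-\widehat M)/\eta$. Let $\widetilde M_\eta$ be $\widehat M$ plus $\eta$ times the answer. Choose the largest $\eta$ with $\sigma_2(\widetilde M_\eta)\ge5\tau n\eta$.

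Call $\eta$ *safe* if $\eta\ge\|M-\widehat M\|_\infty$. A safe value has $\|\widetilde M_\eta-M\|\le\tau n\eta$. By (12), some safe value is at most $C\mu^3\omega$. For that value, $\tau n\eta\le C\mu^4\tau\sigma_2\le\sigma_2/6$, so it passes the test.

The chosen value is therefore safe, and passing the test implies $\tau n\eta\le\sigma_2/4$. By Fact A.2, the top two left singular vectors of $\widetilde M_\eta$ find the column space. ∎

## A Useful Statements

**Fact A.1 (Matrix Bernstein [Tro12]).** Let $X_i$ be independent, centered, symmetric $N\times N$ matrices with $\|X_i\|\le R$, and put $S=\|\sum\mathbb EX_i^2\|$. Then

$$\Pr\Big(\Big\|\sum X_i\Big\|\ge y\Big)\le2N\exp\Big(-\frac{y^2/2}{S+Ry/3}\Big).$$

In particular, except with negligible probability,

$$\Big\|\sum X_i\Big\|\le\lambda\sqrt S+\lambda^2R.\tag{B1}$$

Suppose instead that the $X_i$ are independent with $0\preceq X_i\preceq R\,\mathrm{Id}$, and put $b=\|\sum\mathbb EX_i\|$. The centered sum has variance at most $Rb$. So, except with negligible probability,

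$$\tfrac12b-2\lambda^2R\le\Big\|\sum X_i\Big\|\le\tfrac32b+2\lambda^2R.\tag{B2}$$

**Fact A.2.** Let $A$ have rank at most $k$, let $\|\widetilde A-A\|\le\xi$, and let $\Pi$ project onto the top $k$ left singular vectors of $\widetilde A$. Then $\|(\mathrm{Id}-\Pi)A\|\le\sigma_{k+1}(\widetilde A)+\xi\le2\xi$.

**Fact A.3.** The densities $\pi_1,\pi_2$ of $\mathcal N(m_1,s_1^2)$ and $\mathcal N(m_2,s_2^2)$ satisfy

$$\|\sqrt{\pi_1}-\sqrt{\pi_2}\|_{L^2}^2=2-2\sqrt{\frac{2s_1s_2}{s_1^2+s_2^2}}\exp\Big(-\frac{(m_1-m_2)^2}{4(s_1^2+s_2^2)}\Big)\le2\,\frac{(m_1-m_2)^2+(s_1-s_2)^2}{s_1^2+s_2^2}.$$
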